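\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ko}{\mathrm{ko}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\title{Beyond the Density Ratio:\\ Optimal Localization of Perturbed Nodes in Dense Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

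\begin{abstract}
Two dense $p$-dimensional Ising models differ only in edges that touch $k$ unknown nodes, and each of these nodes may have all of its edges changed. We study how to find the nodes from $n_1$ and $n_2$ samples. Guarantees for density ratio estimators ask for at least order $p$ samples. We show that this is essentially unavoidable for any guarantee that uses only the form and the moments of the density ratio: $p^{1-o(1)}$ samples are then necessary. For Ising models, however, the square root suffices. If both interaction matrices have spectral diameter at most $\gamma<1$, a polynomial time procedure finds all perturbations of strength $\epsilon$ from $O(\sqrt{p\log p}/\epsilon^2+\mathrm{poly}(k/\epsilon))$ samples, with no sparsity, incoherence or density ratio assumption. The leading term is optimal up to a constant, and for every $\gamma>1$ the sample complexity is $\exp(\Omega(\sqrt p))$. When the nodes are knocked out, only one sample has to be large: up to a logarithm, the requirement is $n_1\min(n_1,n_2)\gtrsim p/\epsilon^4$. The main tool is a dimension free version, for dense Ising models, of the identity behind direct change estimation in Gaussian models.
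\end{abstract}

\section{Introduction}
\label{sec:intro}

The structure of an Ising model on $p$ variables can be learned from $O(\log p)$ samples when the total interaction strength at each node is bounded~\cite{km17,vmlc16}. Dense networks, in which every variable interacts weakly with a large number of others, fall outside this theory. Often, though, the object of interest is the difference between two networks, and one hopes that a simple difference can be learned even when the networks cannot.

We study this question for {\em node perturbations}. We observe $n_1$ and $n_2$ samples from Ising models with interaction matrices $\Theta_1$ and $\Theta_2$. The change $\Delta=\Theta_1-\Theta_2$ vanishes outside the rows and columns indexed by a set $S$ of at most $k$ nodes. These rows may be dense, and so may $\Theta_1$ and $\Theta_2$. The goal is to find $S$: the genes that were mutated, or the neurons that were silenced.

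There are two established approaches. The {\em indirect} approach estimates both models and compares them. The {\em density ratio} approach fits the ratio of the two distributions, which depends on $\Delta$ alone, and treats the common background as arbitrary. Both find $S$ by estimating $\Delta$, and a single dense row of $\Delta$ has $p-1$ free entries. Looking for the nodes whose correlations changed does not solve the problem, since a perturbation at one node also changes the correlations of the nodes coupled to it. We ask whether $S$ can be found from far fewer than $p$ samples, and whether anything is lost by ignoring the background.

{\bf Related Work:} Liu et al.~\cite{lqgss14,lsrssf17} introduced and analyzed the density ratio approach for sparse changes, and Kim et al.~\cite{klk21} developed inference for it. Our starting point is the work of Fazayeli and Banerjee~\cite{fb16}, who extended it to any norm, including the node perturbation norm that Mohan et al.~\cite{mlfwl14} proposed for Gaussian models. Their sample complexity is a squared Gaussian width, which is at least of order $p$ for a dense perturbed row. They assume a sub-Gaussian density ratio, and they emphasize that their sample complexity requirement falls on only one of the two samples. Gangrade et al.~\cite{gns20} showed that for bounded degree models, testing for a small change is essentially as hard as structure learning. They asked which further assumptions make changes easier to learn. Recent transfer learning results for Ising models~\cite{kp26} assume a sparse target model.

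For Gaussian models, Zhao et al.~\cite{zcl14} avoid the density ratio by using the identity $\Delta=\Sigma_2^{-1}-\Sigma_1^{-1}$, where $\Sigma_1,\Sigma_2$ are the covariance matrices. The identity is false for Ising models. The review of Liu et al.~\cite{lfs17} raises its extension beyond the Gaussian case as an open question.

{\bf Our Contributions:} Our only assumption on the individual models is that their spectral diameter is at most $\gamma<1$. We prove the following.
\begin{enumerate}
\item The Gaussian identity holds approximately for dense Ising models on every vector without large coordinates, and so does a nonlinear version of it (Theorem~\ref{theo:transfer}).
\item Perturbed nodes of strength $\epsilon$ can be found in polynomial time from $O(\sqrt{p\log p}/\epsilon^2+\mathrm{poly}(k/\epsilon))$ samples (Theorem~\ref{theo:main}). The first term is necessary, and the threshold $\gamma=1$ cannot be raised (Theorem~\ref{theo:lower}).
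\item If the perturbation removes all edges of the nodes, as in the experiment of~\cite{fb16}, the two sample sizes can be traded against each other. For fixed $k$ and $\epsilon$, order $p$ samples before the perturbation and polylogarithmically many after it suffice (Theorem~\ref{theo:ko}). The trade-off is optimal up to a factor $\log p$.
\item None of this is possible if the background is treated as arbitrary. One perturbed node then needs $p^{1-o(1)}$ samples, even when every moment of the density ratio is bounded (Theorem~\ref{theo:barrier}).
\end{enumerate}
Thus the fact that the background is an Ising model is worth a quadratic saving in samples, although there are far too few samples to estimate that model.

Our procedure is assembled from known parts: the interaction screening loss of Vuffray et al.~\cite{vmlc16}, a second fit with an offset as in transfer learning~\cite{lcl22,kp26}, a residual test after hard thresholding as in sparsity testing~\cite{cv21}, and a quadratic two-sample statistic~\cite{cq10}. The difficulty is that the first fit is {\em not} consistent. Its error can be of constant order, and we must show that this error has the same effect in both models. We do so using the log-concave representation of Bauerschmidt and Bodineau~\cite{bb19} and an iteration that holds the magnetization fixed. The use of operator norms of derivatives in that iteration is in the spirit of second order Poincar\'e inequalities~\cite{cha09,npr09}. The lower bounds use random signs as in~\cite{itv10} and moment matching as in~\cite{lns99}.

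Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory} gives its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Direct Localization of Perturbed Nodes}
\label{sec:method}

\subsection{Ising Model}
For a symmetric matrix $\Theta\in\R^{p\times p}$ with zero diagonal and a field $h\in\R^p$, let
\[
\mu_{\Theta,h}(x)\propto\exp\{\tfrac12x^T\Theta x+\ip hx\},\qquad x\in\{-1,1\}^p .
\]
The mean of $\mu_{\Theta,h}$ is the magnetization $m_\Theta(h)$. Note that $m_\Theta(0)=0$, and that the Jacobian of $m_\Theta$ is the covariance matrix of $\mu_{\Theta,h}$. As in~\cite{fb16}, the observed models have no field: for $a=1,2$ we have $n_a$ independent samples from $\mu_{\Theta_a,0}$. Throughout, $p\ge3$.

\subsection{Node Perturbation}
Let $\Delta_j$ be the $j$th row of $\Delta=\Theta_1-\Theta_2$.

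\begin{defn}
Let $|S|\le k$. The pair $(\Theta_1,\Theta_2)$ is {\em $S$-perturbed} if $\Delta_{ij}=0$ for all $i,j\notin S$. It is a {\em knockout} if, in addition, the rows of $\Theta_2$ indexed by $S$ are zero. The {\em strength} of the perturbation at node $j$ is
\[
s_j=\min\{\|\Delta_j-d\|_2:\ \|d\|_0\le2k\}.
\]
\end{defn}

Some entries must be discounted in the strength, because a single changed edge can be attributed to either of its endpoints. Rows outside $S$ are $k$-sparse, so they have strength zero.

\subsection{Loss Function}
Fix a node $j$ and map each observation $x$ to $\xi=(x_jx_i)_{i\ne j}$. Let $\Theta_a^{-j}$ be $\Theta_a$ without row and column $j$, and let $\theta_a\in\R^{p-1}$ be the deleted row. Since $\frac12x^T\Theta_ax=\frac12\xi^T\Theta_a^{-j}\xi+\ip{\theta_a}\xi$, the vector $\xi$ follows the Ising model with interaction $\Theta_a^{-j}$ and field $\theta_a$. Hence the interaction screening loss $F_a(w)=E_a\,e^{-\ip w\xi}$ satisfies
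\begin{equation}
g_a(w):=-\frac{\nabla F_a(w)}{F_a(w)}=m_{\Theta_a^{-j}}(\theta_a-w).
\label{eq:g}
\end{equation}

We truncate the loss to control its tails. For an accuracy parameter $\eta\in(0,1)$, let $M=\eta^{-2}$ and let $\ell$ be the function with $\ell(0)=1$ and $\ell'(t)=\min(e^t,M)$. It is positive, convex and $M$-Lipschitz. We split each sample into three equal parts and let $\hat F_a(w)$ be the average of $\ell(-\ip w\xi)$ over the first part of sample $a$.

\subsection{Optimization}
Algorithm~\ref{alg} first finds $\hat w$ such that every coordinate of $g_2(\hat w)$ is small. It then looks for a $k$-sparse offset $\hat d$ that does the same in the other model. Finally it tests whether the residual vectors $g_1(\hat w+\hat d)$ and $g_2(\hat w)$ agree in Euclidean norm. Neither residual need be small in that norm.

\begin{algorithm}[h]
\caption{Direct Localization of Perturbed Nodes}
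\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the two samples, $k$, $\epsilon$, and parameters $R_1,R_2,\kappa,\eta$
\FOR{$j=1,\dots,p$}
\STATE {\bfseries Step 1.} $\hat w=\argmin\{\hat F_2(w)+\eta\|w\|_1:\ \|w\|_2\le R_1\}$.
\STATE {\bfseries Step 2.} $\tilde d=\argmin\{\hat F_1(\hat w+d):\ \|d\|_2\le R_2,\ \|d\|_1\le\sqrt kR_2\}$. Obtain $\hat d$ from $\tilde d$ by keeping its $k$ largest entries in absolute value, and set $\hat\Delta_{ji}=\hat d_i$.
\STATE {\bfseries Step 3.} Put $w_1=\hat w+\hat d$, $w_2=\hat w$ and $Y_a=\xi\,\ell'(-\ip{w_a}\xi)/\hat F_a(w_a)$. Let $G_a$ and $G_a'$ be the averages of $Y_a$ over the second and third parts of sample $a$. Set
\[
U_j=\ip{G_1-G_2}{G_1'-G_2'} .
\]
\ENDFOR
\STATE {\bfseries Output:} $\hat S=\{j:U_j>\kappa^2\epsilon^2/4\}$ and $\hat\Delta$
\end{algorithmic}
\end{algorithm}

The constants $R_1,R_2,\kappa$ depend only on the bound $\gamma$ introduced below, and $\eta$ is polynomial in $\epsilon/k$. Their values are given in \eqref{eq:param}. Steps 1 and 2 are convex programs with Lipschitz objectives. The analysis needs them solved only to additive accuracy $\eta^2$, so the algorithm runs in polynomial time.

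\section{Statistical Recovery of Perturbed Nodes}
\label{sec:theory}

\subsection{Background and Assumption}

{\bf Spectral Assumption:} Let $\cI_\gamma$ be the set of symmetric matrices with zero diagonal and $\lambda_{\max}-\lambda_{\min}\le\gamma$. In this section $\Theta_1,\Theta_2\in\cI_\gamma$ for a fixed $\gamma\in(0,1)$.

This is the high temperature condition of~\cite{bb19,ekz22}. It allows rows with $\ell_1$ norm of order $\sqrt p$. For example, it holds with high probability for the Sherrington--Kirkpatrick model at inverse temperature below $1/4$. A matrix in $\cI_\gamma$ has trace zero, so $0\in[\lambda_{\min},\lambda_{\max}]$ and its operator norm is at most $\gamma$. Its principal submatrices are again in $\cI_\gamma$. We write
\[
\rho=\frac{1+\gamma}2,\qquad L=\frac1{1-\rho}.
\]
The following bounds are standard. We include a proof because it introduces the representation that we need.

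\begin{lemm}
\label{lem:cov}
Let $\Theta\in\cI_\gamma$. Then $\Cov(\mu_{\Theta,h})\preceq LI$ for all $h$. If $\|h\|_2\le R$, then $\Cov(\mu_{\Theta,h})\succeq\kappa(R)I$, where $\kappa(R)>0$ depends only on $\gamma$ and $R$.
\end{lemm}

\subsection{A Transfer Identity}
In a Gaussian model, a change $\Delta$ of the interactions can be compensated exactly: the mean $m$ is preserved if the field is changed by $-\Delta m$. We show that this remains nearly true for Ising models as long as $m$ has no large coordinate. No smallness is required of $\|m\|_2$, of the coordinates of the field, or of the individual interactions.

\begin{theo}
\label{theo:transfer}
For $\gamma\in(0,1)$ and $R>0$ there are $C<\infty$ and $\alpha\in(0,1)$ with the following property. Let $\Theta,\Theta'\in\cI_\gamma$ have their spectra in a common interval of length $\gamma$, and let $\Delta=\Theta'-\Theta$. If $\|h\|_2\le R$ and $m=m_\Theta(h)$, then
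\[
\|m_{\Theta'}(h-\Delta m)-m\|_2\le C\,\|\Delta\|_F\,\|m\|_\infty^\alpha\,\|h\|_2^{1-\alpha}.
\]
\end{theo}

Linearizing at zero field gives the Ising counterpart of the identity used in~\cite{zcl14}.

\begin{corollary}
Let $\Sigma,\Sigma'$ be the covariance matrices of $\mu_{\Theta,0},\mu_{\Theta',0}$, with $\Theta,\Theta'$ as in Theorem~\ref{theo:transfer}. There are $C$ and $\alpha>0$, depending only on $\gamma$, such that for all $v$,
\[
\big\|\big(\Sigma^{-1}-\Sigma'^{-1}-\Delta\big)v\big\|_2\le C\,\|\Delta\|_F\,\|v\|_\infty^\alpha\,\|v\|_2^{1-\alpha}.
\]
\end{corollary}

\begin{proof}
Take $h=t\Sigma^{-1}v$ in Theorem~\ref{theo:transfer}, divide by $t$ and let $t\downarrow0$. The left side tends to $\|\Sigma'(\Sigma^{-1}-\Delta)v-v\|_2$. Both $\Sigma^{-1}$ and $\Sigma'^{-1}$ are bounded by Lemma~\ref{lem:cov}.
\end{proof}

For node perturbations the common interval is not needed.

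\begin{corollary}
\label{cor:node}
For $\gamma\in(0,1)$ and $R>0$ there are $C<\infty$ and $\beta\in(0,1)$ such that, if $\Theta,\Theta'\in\cI_\gamma$ are $S$-perturbed, $\Delta=\Theta'-\Theta$, $\|h\|_2\le R$ and $m=m_\Theta(h)$, then
\[
\|m_{\Theta'}(h-\Delta m)-m\|_2\le Ck\,\|m\|_\infty^\beta .
\]
\end{corollary}

\subsection{Statistical Recovery}
We can now state the main result.

\begin{theo}
\label{theo:main}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge1$ and $\epsilon\in(0,1/2]$, let $\Theta_1,\Theta_2\in\cI_\gamma$ be $S$-perturbed with $|S|\le k$, and suppose that
\[
\min(n_1,n_2)\ge C\left(\frac{\sqrt{p\log p}}{\epsilon^2}+\Big(\frac k\epsilon\Big)^C\right).
\]
Then with probability at least $1-1/p$, Algorithm~\ref{alg} satisfies
\[
\{j:s_j\ge\epsilon\}\subseteq\hat S\subseteq S
\qquad\text{and}\qquad
|\hat\Delta_{ji}-\Delta_{ji}|\le C\epsilon\quad\text{for all distinct }i,j\notin\hat S .
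\]
In particular, $\hat S=S$ if every perturbed node has strength at least $\epsilon$.
\end{theo}

No unperturbed node is reported, however strongly it is coupled to a perturbed one. The changes that the reported nodes do not account for are estimated entrywise.

For knockouts, a different statistic lets a large first sample make up for a small second one.

\begin{theo}
\label{theo:ko}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $k,\epsilon,S,\Theta_1,\Theta_2$ be as in Theorem~\ref{theo:main}, and let the pair be a knockout. Run Algorithm~\ref{alg} with $U_j^{\ko}=\ip{G_1-G_2}{G_1'}$ in place of $U_j$. If
\[
n_1\min(n_1,n_2)\ge\frac{Cp\log p}{\epsilon^4}
\qquad\text{and}\qquad
\min(n_1,n_2)\ge C\Big(\frac k\epsilon\Big)^C\log^2p,
\]
then $\{j:s_j\ge\epsilon\}\subseteq\hat S\subseteq S$ with probability at least $1-1/p$.
\end{theo}

\section{Lower Bounds}
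\label{sec:lower}

\subsection{Ising Backgrounds}
Let $\cC$ be the class of pairs in $\cI_\gamma$ that are $S$-perturbed for some $S$ with $|S|\le k$ and $s_j\ge\epsilon$ for all $j\in S$. The pair determines $S$, because $S=\{j:s_j>0\}$. Let $\cC^{\ko}\subset\cC$ consist of the knockouts. A procedure {\em succeeds} on a class if it returns $S$ with probability at least $2/3$ for every pair in the class.

\begin{theo}
\label{theo:lower}
For every $\gamma>0$ there are $c>0$ and $p_0$ such that the following hold for $p\ge p_0$ and $1\le k\le p/10$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\gamma/4$, success on $\cC$ requires $\min(n_1,n_2)\ge c\sqrt{p\log p}/\epsilon^2$.
\item[(b)] If $\epsilon\le\gamma/4$, success on $\cC^{\ko}$ requires $n_1\min(n_1,n_2)\ge cp/\epsilon^4$.
\item[(c)] If $\gamma>1$ and $\epsilon\le(\gamma-1)/32$, success on $\cC$ requires $\min(n_1,n_2)\ge e^{c\sqrt p}$.
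\end{enumerate}
\end{theo}

\begin{corollary}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for $\epsilon\le\gamma/4$ and $k/\epsilon\le p^c$, the minimax sample complexity of finding the perturbed nodes is of order $\sqrt{p\log p}/\epsilon^2$, whatever the value of $k$.
\end{corollary}

Part (c) has a simple cause. Above the threshold, an ordered cluster can lock two spins together, and a perturbation at one of them then looks like a perturbation at the other.

\subsection{Arbitrary Backgrounds}
A density ratio method assumes that the two distributions satisfy $P(x)\propto Q(x)\exp\{\frac12x^T\Delta x\}$, with conditions on the ratio in place of a model for $Q$. The next result shows that this information does not allow a polynomial improvement on the Gaussian width. Put $N=\lfloor p/3\rfloor$.

\begin{theo}
\label{theo:barrier}
Fix $\delta\in(0,1)$ and $\epsilon>0$. There are a constant $K_0$ and, for every large $p$, a family of pairs $(P,Q)$ on $\{-1,1\}^p$ with the following properties.
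\begin{enumerate}
\item[(i)] $Q$ is a mixture of at most $K_0$ zero field Ising models, each of operator norm at most $K_0$.
\item[(ii)] $P(x)\propto Q(x)\exp\{x_j\ip vx\}$, where $j\in\{1,2\}$, $v_1=v_2=0$, and $v$ has $N$ nonzero entries, each equal to $\pm2\epsilon/\sqrt N$.
\item[(iii)] $E_Q(P/Q)^q\le e^{K_0(1+q^2)}$ for all real $q$.
\item[(iv)] If $n_1+n_2\le p^{1-\delta}$, every estimator of $j$ has error probability at least $1/2-o(1)$ on some pair in the family.
\end{enumerate}
\end{theo}

\begin{rem}
The constant $K_0$ depends on $\delta$ and $\epsilon$ but not on $p$. Moment bounds as in (iii) are the natural condition here. Even for uniform $Q$, the ratio in (ii) is asymptotically log-normal, so it has no dimension free sub-Gaussian bound.
\end{rem}

\section{Conclusion}
\label{sec:concl}
Below the spectral threshold, the perturbed nodes of a dense Ising model can be located from order $\sqrt{p\log p}/\epsilon^2$ samples. This rate is optimal, and it cannot be reached from the density ratio alone. Several questions remain. The exponent of $k/\epsilon$ in our bounds depends on $\gamma$ and is not optimized, so the rate is sharp only when $k/\epsilon$ is at most a small power of $p$. We do not treat the critical case $\gamma=1$ or observed models with external fields. For knockouts, a factor $\log p$ separates the two bounds on the trade-off.

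\section*{Appendix}
\appendix

\section{Background and Preliminaries}

\subsection{Standard Inequalities}
We use the following facts, in which $C$ is absolute and a bar denotes the average of $n$ independent copies. For the first three see~\cite{blm13}, and for the last see~\cite{npr09}.
\begin{enumerate}
\item[(I1)] (Bernstein.) If $E|Z|^q\le q!\,\sigma^2b^{q-2}$ for all integers $q\ge2$, then $|\bar Z-EZ|\le C(\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-2e^{-t}$.
\item[(I2)] (Talagrand, Bousquet.) If $Z$ is a centered random vector with $\|Z\|_2\le b$ and $\Cov(Z)\preceq\sigma^2I$, then $\|\bar Z\|_2\le2E\|\bar Z\|_2+C(\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$.
\item[(I3)] (Contraction and bounded differences.) If $f$ is $M$-Lipschitz and $\xi\in\{-1,1\}^p$, then with probability at least $1-e^{-t}$ the empirical mean of $f(\ip w\xi)$ is within $CMb\sqrt{(\log p+t)/n}$ of its expectation for all $\|w\|_1\le b$.
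\item[(I4)] (Gaussian Poincar\'e inequality.) If $Z$ is a centered functional of a Brownian motion with Malliavin derivative $DZ$, then $E|Z|^q\le C\,E\|DZ\|^q$ for $q=2,4$.
\end{enumerate}

\subsection{A Stationary Representation}
Let $B$ be a two-sided standard Brownian motion in $\R^p$. We work with square integrable random vectors $X$ that are functions of the increments of $B$ before time $0$. Write $X_t$ for the time shift of $X$ by $t$, so that $(X_t)$ is stationary. Define
\[
W=\sqrt2\int_{-\infty}^0e^s\,dB_s\sim N(0,I),\qquad
\cK X=\int_0^\infty e^{-s}X_{-s}\,ds,\qquad
\|X\|_{L^q}=\big(E\|X\|_q^q\big)^{1/q}.
\]
The operator $\cK$ fixes constants, preserves means and commutes with deterministic matrices. By Minkowski's inequality and stationarity, it increases neither $\|X\|_{L^2}$ nor $E\|X\|_2$.

Given $\Theta\in\cI_\gamma$, add a multiple of the identity to obtain a matrix $A$ with $(1-\rho)I\preceq A\preceq\rho I$. This does not change the Ising model. With $\tanh$ acting coordinatewise, consider the equation
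\begin{equation}
\phi=h+A^{1/2}W+A\,\cK\tanh\phi .
\label{eq:fixed}
\end{equation}
The right side is a $\rho$-contraction in $L^2$. Hence there is a unique solution $\phi^h$, and
\begin{equation}
\|\phi^h-\phi^{h'}\|_{L^2}\le L\|h-h'\|_2 .
\label{eq:lip}
\end{equation}

\begin{lemm}
\label{lem:rep}
Let $x\sim\mu_{\Theta,h}$ and $\zeta\sim N(0,I)$ be independent. Then $\phi^h$ has the law of $\psi=h+Ax+A^{1/2}\zeta$. Given $\psi$, the coordinates of $x$ are independent with means $\tanh\psi_i$. In particular $E\tanh\phi^h=m_\Theta(h)$.
\end{lemm}

\begin{proof}
Completing the square, the joint density of $(x,\psi)$ is proportional to $\exp\{\ip x\psi-\frac12(\psi-h)^TA^{-1}(\psi-h)\}$. This gives the conditional law of $x$. It also shows that $\psi$ has density proportional to $e^{-V}$, where
\[
V(\psi)=\tfrac12(\psi-h)^TA^{-1}(\psi-h)-\sum_i\log\cosh\psi_i .
\]
We have $dW_t=-W_t\,dt+\sqrt2\,dB_t$ and $d(\cK X)_t=(X_t-(\cK X)_t)\,dt$. So $(\phi_t^h)$ is a stationary solution of
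\[
d\phi_t=(h-\phi_t+A\tanh\phi_t)\,dt+\sqrt{2A}\,dB_t=-A\nabla V(\phi_t)\,dt+\sqrt{2A}\,dB_t .
\]
This Langevin equation leaves $e^{-V}$ invariant. The invariant law is unique, because two solutions driven by the same noise approach each other at exponential rate $1-\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
By \eqref{eq:lip} and Lemma~\ref{lem:rep}, $m_\Theta$ is $L$-Lipschitz. This is the upper bound. For $\|h\|_2\le R$ it follows that
\begin{equation}
E(\phi^h_i)^2=(h+Am_\Theta(h))_i^2+(A\Cov(x)A+A)_{ii}\le(1+L)^2R^2+L+1 .
\label{eq:second}
\end{equation}
Now $\Cov(x)\succeq E\Cov(x\mid\psi)=\diag(E\sech^2\psi_i)$. The diagonal entries are bounded below by \eqref{eq:second} and Chebyshev's inequality.
\end{proof}

\section{The Transfer Identity}
In this section, constants depend only on $\gamma$ and $R$. Let $\phi=\phi^0$, let $\|h\|_2\le R$ and $m=m_\Theta(h)$, and define the responses to the field by
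\[
u=\phi^h-\phi,\qquad r=\tanh(\phi+u)-\tanh\phi .
\]
Then $u=h+A\cK r$ and $Er=m$. The key lemma says that if the mean response $m$ has no large coordinate, then neither does the random response $u$. Moreover, $r$ is nearly deterministic in every fixed direction.

\begin{lemm}
\label{lem:deloc}
There are $C$ and $\alpha\in(0,1)$ such that
\[
\big(E\|u\|_\infty^2\big)^{1/2}+\|\Cov(r)\|_{\op}^{1/2}\le C\|m\|_\infty^\alpha\|h\|_2^{1-\alpha}.
\]
\end{lemm}

\begin{proof}
Assume $h\neq0$. Put $H=L\|h\|_2$ and $\omega=\|m\|_\infty/H$. By \eqref{eq:lip}, the three quantities $\|u\|_{L^2}$, $\|r\|_{L^2}$ and $\|m\|_2$ are at most $H$. Thus $\omega\in(0,1]$, and we must bound the left side by $CH\omega^\alpha$. If $\|m\|_\infty>1/2$, then $\omega\ge1/(2LR)$ and this is immediate. So assume $\|m\|_\infty\le1/2$.

{\bf i. An iteration with fixed magnetization.} For a centered random vector $z$, let $b(z)\in\R^p$ be the unique deterministic vector with $E\tanh(\phi+b(z)+z)=m$. Define the centered vector
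\[
\cT z=\tanh(\phi+b(z)+z)-\tanh\phi-m .
\]
The map $\cT$ is $1$-Lipschitz in $L^2$. Indeed, let $f=(\cT z-\cT z')_i$. Since $0\le\tanh'\le1$,
\[
f^2\le f\cdot\big(b_i(z)-b_i(z')+z_i-z_i'\big).
\]
As $Ef=0$, this gives $Ef^2\le E[f(z_i-z_i')]$, and so $Ef^2\le E(z_i-z_i')^2$.

Let $z^*=u-Eu$. Then $b(z^*)=Eu$, $\cT z^*=r-m$ and $z^*=A\cK\cT z^*$. Define $z^0=0$ and $z^{l+1}=A\cK\cT z^l$. Then
\begin{equation}
\|\cT z^l-\cT z^*\|_{L^2}\le\|z^l-z^*\|_{L^2}\le\rho^lH .
\label{eq:contract}
\end{equation}
In particular, $z^*$ and all the $z^l$ have $L^2$ norm at most $2LR$.

{\bf ii. The size of $b$.} We claim that for centered $z$ with $\|z\|_{L^2}\le2LR$,
\begin{equation}
|b_i(z)|\le C\big(|m_i|+E|z_i|\big).
\label{eq:b}
\end{equation}
By \eqref{eq:second}, the second moment of $\phi_i+z_i$ is bounded. Since $|m_i|\le1/2$, Chebyshev's inequality gives $|b_i(z)|\le C_0$ for a constant $C_0$. The function $t\mapsto E\tanh(\phi_i+t)$ vanishes at $0$. By \eqref{eq:second} again, its derivative on $[-C_0,C_0]$ is at least a positive constant. Its value at $b_i(z)$ differs from $m_i$ by at most $E|z_i|$. This proves \eqref{eq:b}.

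{\bf iii. Growth in a Schatten norm.} Regard the Malliavin derivative $DX$ of a random vector as a random operator from $L^2(\R;\R^p)$ to $\R^p$. Let $\|\cdot\|_{S_4}$ be the $\ell_4$ norm of the singular values, and put
\[
[X]=\big(E\|DX\|_{S_4}^4\big)^{1/4}.
\]
Time shifts preserve this seminorm, so $[A\cK X]\le[X]$. The numbers $\|DX_i\|^2$ are the diagonal entries of $DX(DX)^*$. Hence $\sum_i\|DX_i\|^4\le\|DX(DX)^*\|_F^2=\|DX\|_{S_4}^4$. For centered $X$, (I4) therefore gives
\begin{equation}
\|X\|_{L^4}\le C[X],\qquad\|\Cov(X)\|_{\op}^{1/2}\le C[X].
\label{eq:poincare}
\end{equation}
Next, $\|DW\|_{\op}=1$. By induction, the Picard iterates for \eqref{eq:fixed} started from zero have derivatives of operator norm at most $1+\rho+\rho^2+\dots=L$. They converge in $L^2$, so $\phi$ is Malliavin differentiable and $\|D\phi\|_{\op}\le L$ almost surely.

Let $z=z^l$ and $b=b(z)$. Since $b$ is deterministic, the chain rule gives
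\[
D\cT z=\diag\big(\tanh'(\phi+b+z)\big)Dz+\diag\big(\tanh'(\phi+b+z)-\tanh'\phi\big)D\phi .
\]
We have $|\tanh'|,|\tanh''|\le1$ and $\|\diag(v)D\phi\|_{S_4}\le L\|v\|_4$. Together with \eqref{eq:b} and \eqref{eq:poincare}, this yields
\[
[\cT z]\le[z]+L\big(\|b\|_4+\|z\|_{L^4}\big)\le C\big([z]+\|m\|_4\big).
\]
Also $[z^0]=0$, $[z^{l+1}]\le[\cT z^l]$ and $\|m\|_4\le(\|m\|_\infty\|m\|_2)^{1/2}\le H\sqrt\omega$. By induction there is a constant $C_1\ge2$ with
\begin{equation}
\max\big([z^l],[\cT z^l]\big)\le C_1^{\,l+1}H\sqrt\omega .
\label{eq:growth}
\end{equation}

{\bf iv. Stopping the iteration.} Take $l=\lfloor\log(1/\omega)/(4\log C_1)\rfloor$ and $\alpha=\log(1/\rho)/(4\log C_1)$. Then $\alpha\le1/4$, and the right sides of both \eqref{eq:contract} and \eqref{eq:growth} are at most $CH\omega^\alpha$. By \eqref{eq:poincare},
\begin{align*}
\big(E\|z^*\|_\infty^2\big)^{1/2}&\le\|z^l\|_{L^4}+\|z^l-z^*\|_{L^2}\le CH\omega^\alpha,\\
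\|\Cov(r)\|_{\op}^{1/2}&\le C[\cT z^l]+\|\cT z^l-\cT z^*\|_{L^2}\le CH\omega^\alpha .
\end{align*}
The first line and \eqref{eq:b} give $\|b(z^*)\|_\infty\le CH\omega^\alpha$. Since $u=b(z^*)+z^*$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:transfer}]
Because the spectra lie in a common interval, we can add the same multiple of the identity to $\Theta$ and $\Theta'$. This gives $A$ and $A'=A+\Delta$, both between $(1-\rho)I$ and $\rho I$. Let $\phi'$ solve \eqref{eq:fixed} with matrix $A'$, zero field and the same $W$. Write $\tau=\|m\|_\infty^\alpha\|h\|_2^{1-\alpha}$.

We first bound $y=\phi'-\phi$, which satisfies
\[
y=XW+\Delta\,\cK\tanh\phi+A'\cK(\tanh\phi'-\tanh\phi),\qquad X=A'^{1/2}-A^{1/2}.
\]
Taking the inner product of $A'^{1/2}X+XA^{1/2}=\Delta$ with $X$ gives $2\sqrt{1-\rho}\,\|X\|_F\le\|\Delta\|_F$. By Lemmas~\ref{lem:cov} and~\ref{lem:rep}, $\tanh\phi$ is centered with covariance at most $LI$. Hence
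\[
\|y\|_{L^2}\le L\big(\|X\|_F+\sqrt L\,\|\Delta\|_F\big)\le C\|\Delta\|_F .
\]
Let $r'=\tanh(\phi'+u)-\tanh\phi'$. Since $|\tanh''|\le1$, we have $|r_i'-r_i|\le|y_i||u_i|$. Lemma~\ref{lem:deloc} and the Cauchy--Schwarz inequality give
\begin{equation}
E\|r'-r\|_2\le E\big[\|y\|_2\|u\|_\infty\big]\le C\|\Delta\|_F\,\tau,\qquad
E\|\Delta(r-m)\|_2\le\|\Delta\|_F\|\Cov(r)\|_{\op}^{1/2}\le C\|\Delta\|_F\,\tau .
\label{eq:two}
\end{equation}

Now consider the map $\Phi(\psi)=h-\Delta m+A'^{1/2}W+A'\cK\tanh\psi$. Its fixed point $\psi^*$ satisfies $E\tanh\psi^*=m_{\Theta'}(h-\Delta m)$. From the equation for $\phi'$ and from $u=h+A\cK r$,
\[
\Phi(\phi'+u)-(\phi'+u)=\Delta\,\cK(r-m)+A'\cK(r'-r).
\]
The map $\Phi$ is a $\rho$-contraction for the norm $E\|\cdot\|_2$. So \eqref{eq:two} implies $E\|\psi^*-\phi'-u\|_2\le C\|\Delta\|_F\tau$. Finally, $E\tanh\phi'=0$ and $Er=m$, so
\[
m_{\Theta'}(h-\Delta m)-m=E\big[\tanh\psi^*-\tanh(\phi'+u)\big]+E[r'-r].
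\]
Both terms have norm at most $C\|\Delta\|_F\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:node}]
Let $\Theta_0$ be the matrix obtained from either $\Theta$ or $\Theta'$ by setting the rows and columns in $S$ to zero. By interlacing, its spectrum lies in the spectral interval of each. Also $\|\Theta-\Theta_0\|_F$ and $\|\Theta'-\Theta_0\|_F$ are at most $\sqrt{2k}$. Put $h_0=h-(\Theta_0-\Theta)m$ and $m_0=m_{\Theta_0}(h_0)$. We apply Theorem~\ref{theo:transfer} twice with radius $(1+2L)R$. The first application gives $\|m_0-m\|_2\le C\sqrt k\|m\|_\infty^\alpha$. As $\|m\|_\infty\le1$, the same type of bound holds for $\|m_0\|_\infty$. The second gives
\[
\|m_{\Theta'}(h_0-(\Theta'-\Theta_0)m_0)-m_0\|_2\le C\sqrt k\,\|m_0\|_\infty^\alpha\le Ck\|m\|_\infty^{\alpha^2}.
\]
The field on the left differs from $h-\Delta m$ by at most $2\|m_0-m\|_2$, and $m_{\Theta'}$ is $L$-Lipschitz. The claim follows with $\beta=\alpha^2$.
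\end{proof}

\section{Statistical Recovery}
The parameters of Algorithm~\ref{alg} are
\begin{equation}
R_1=3+\frac{L+2}{\kappa(1)},\quad R_2=2+2L(R_1+1),\quad R=R_1+R_2,\quad\kappa=\kappa(R+1),\quad\eta=\Big(\frac\iota k\Big)^{2/\beta},\quad\iota=c_0\epsilon^2 .
\label{eq:param}
\end{equation}
Here $\beta$ is the exponent of Corollary~\ref{cor:node} for radius $R_1+1$, and $c_0\in(0,1)$ is a sufficiently small constant depending on $\gamma$. Below, $c$ and $C$ depend only on $\gamma$ and not on $c_0$. Note that $\eta\le k\eta^\beta=\iota^2/k$.

Put $n=\min(n_1,n_2)$. We have $(k/\epsilon)^C\log^2p\le(k/\epsilon)^{2C}+\log^4p$. So, with large enough constants, the hypotheses of either Theorem~\ref{theo:main} or Theorem~\ref{theo:ko} imply
\begin{equation}
n\ge3\eta^{-10}\log^2p .
\label{eq:n0}
\end{equation}
Fix a node $j$. We apply (I1)--(I3) at most $20$ times, each time with $t=\log(40p^2)$, and we work on the event that all these bounds hold. By a union bound, this event holds for all $j$ simultaneously with probability at least $1-1/p$.

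Let $\Psi_a$ be the logarithmic moment generating function of the zero field model with interaction $\Theta_a^{-j}$. Then
\[
\log F_a(w)=\Psi_a(\theta_a-w)-\Psi_a(\theta_a),\qquad
\nabla^2F_a(w)=F_a(w)\big(\nabla^2\Psi_a(\theta_a-w)+g_a(w)g_a(w)^T\big).
\]
We have $\|\theta_a\|_2\le1$, and $0\le\Psi_a(h)\le L\|h\|_2^2/2$ by Lemma~\ref{lem:cov}. Hence $c\le F_a\le C$ on the ball of radius $2R+1$. On the ball of radius $R$, Lemma~\ref{lem:cov} and \eqref{eq:g} give
\begin{equation}
\|g_a\|_2\le C,\qquad cI\preceq\nabla^2F_a\preceq CI,\qquad
\kappa\|w-w'\|_2\le\|g_a(w)-g_a(w')\|_2\le L\|w-w'\|_2 .
\label{eq:curv}
\end{equation}
Both $e^t-\ell(t)$ and $e^t-\ell'(t)$ lie in $[0,e^{2t}/M]$. So truncation changes the expected loss by at most $F_a(2w)/M\le C\eta^2$. With (I3), \eqref{eq:n0} and $\sqrt k\le1/\eta$, we obtain
\begin{equation}
|\hat F_a(w)-F_a(w)|\le C\eta^2\qquad\text{whenever }\|w\|_2\le R,\quad\|w\|_1\le2/\eta+\sqrt kR_2 .
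\label{eq:unif}
\end{equation}

\begin{lemm}
\label{lem:step1}
The vector $m=g_2(\hat w)$ satisfies $\|m\|_\infty\le C\eta$. If $\theta_2=0$, then $\|m\|_2\le C\eta$.
\end{lemm}

\begin{proof}
Comparison with $w=0$ gives $\hat F_2(\hat w)+\eta\|\hat w\|_1\le1$. So $\|\hat w\|_1\le1/\eta$, and by \eqref{eq:unif}, $F_2(\hat w)\le1+C\eta^2\le e$. Therefore $\Psi_2(\theta_2-\hat w)\le L/2+1$. By Lemma~\ref{lem:cov} and convexity, $\Psi_2(h)\ge\kappa(1)\|h\|_2/2$ when $\|h\|_2\ge1$. It follows that $\|\hat w\|_2\le R_1-1$.

Hence the points $\hat w\pm\eta e_i$ are feasible in Step 1 and are covered by \eqref{eq:unif}. Optimality of $\hat w$ and \eqref{eq:curv} give
\[
F_2(\hat w)\le F_2(\hat w\pm\eta e_i)+C\eta^2\le F_2(\hat w)\pm\eta\,\partial_iF_2(\hat w)+C\eta^2 .
\]
Thus $|\partial_iF_2(\hat w)|\le C\eta$, which proves the first claim. If $\theta_2=0$, then $\nabla F_2(0)=0$, so $1+c\|\hat w\|_2^2\le F_2(\hat w)\le1+C\eta^2$. Then $\|m\|_2\le L\|\hat w\|_2\le C\eta$.
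\end{proof}

Let $\Delta^{-j}=\Theta_1^{-j}-\Theta_2^{-j}$, and identify $\Delta_j$ with $\theta_1-\theta_2$. Write $v_S$ for the vector $v$ with its entries outside $S$ set to zero. Define
\[
d^*=\Delta_j+(\Delta^{-j}m)_S .
\]
Since $\|m\|_2\le L(R_1+1)$, we have $\|d^*\|_2\le R_2$. From now on we condition on the first parts of the samples, and we put $\nu_a=EY_a$ and $\nu=\nu_1-\nu_2$.

\begin{lemm}
\label{lem:step2}
We have $\|\nu_a-g_a(w_a)\|_2\le C\eta^2$ and
\begin{equation}
\|\nu\|_2\ge\kappa\|\hat d-d^*\|_2-C\iota\ge\kappa s_j-C\iota .
\label{eq:signal}
\end{equation}
If $j\notin S$, then $\|\nu\|_2\le C\iota$.
\end{lemm}

\begin{proof}
For a unit vector $v$, truncation changes $E[\ip v\xi e^{-\ip{w_a}\xi}]$ by at most
\[
M^{-1}E\big[|\ip v\xi|\,e^{-2\ip{w_a}\xi}\big]\le M^{-1}\big(F_a(2w_a+v)+F_a(2w_a-v)\big)\le C\eta^2 .
\]
The denominator of $Y_a$ is within $C\eta^2$ of $F_a(w_a)$ by \eqref{eq:unif}. This proves the first claim.

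Apply Corollary~\ref{cor:node} to $\Theta_2^{-j}$, $\Theta_1^{-j}$ and $h=\theta_2-\hat w$. By \eqref{eq:g} and Lemma~\ref{lem:step1},
\[
\|g_1(\hat w+\Delta_j+\Delta^{-j}m)-m\|_2\le Ck\eta^\beta .
\]
The part of $\Delta^{-j}m$ outside $S$ depends only on $m_S$, so its norm is at most $2\|m_S\|_2\le C\sqrt k\eta$. As $g_1$ is $L$-Lipschitz,
\begin{equation}
\|g_1(\hat w+d^*)-m\|_2\le C\iota^2/k .
\label{eq:match}
\end{equation}
Combining \eqref{eq:match}, \eqref{eq:curv} and the first claim,
\begin{equation}
\kappa\|\hat d-d^*\|_2-C\iota\le\|\nu\|_2\le L\|\hat d-d^*\|_2+C\iota .
\label{eq:sandwich}
\end{equation}
The vector $\hat d-(\Delta^{-j}m)_S$ is $2k$-sparse, so $\|\hat d-d^*\|_2\ge s_j$. This proves \eqref{eq:signal}.

Let $j\notin S$. Then $d^*$ is supported on $S$, so it is feasible in Step 2. By \eqref{eq:unif}, $F_1(\hat w+\tilde d)\le F_1(\hat w+d^*)+C\eta^2$. By \eqref{eq:match} and Lemma~\ref{lem:step1}, $\|\nabla F_1(\hat w+d^*)\|_\infty\le C\iota^2/k$. Strong convexity now gives
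\[
c\|\tilde d-d^*\|_2^2\le C\eta^2+\|\nabla F_1(\hat w+d^*)\|_\infty\|\tilde d-d^*\|_1\le C\iota^2 .
\]
Since $\hat d$ is a closest $k$-sparse vector to $\tilde d$, we have $\|\hat d-d^*\|_2\le2\|\tilde d-d^*\|_2\le C\iota$. The last claim follows from \eqref{eq:sandwich}.
\end{proof}

\begin{lemm}
\label{lem:step3}
The statistics satisfy
\[
\big|U_j-\|\nu\|_2^2\big|\le\frac12\|\nu\|_2^2+\frac{C\sqrt{p\log p}}n,\qquad
\big|U_j^{\ko}-\ip\nu{\nu_1}\big|\le C\iota+C\sqrt{\frac{p\log p}{n_1n}} .
\]
\end{lemm}

\begin{proof}
For a unit vector $v$ and an integer $q\ge2$, the inequality $|s|^q\le q!(e^s+e^{-s})$ gives
\[
E|\ip v{Y_a}|^q\le C^qM^{q-2}\,q!\,\big(F_a(2w_a+v)+F_a(2w_a-v)\big)\le q!\,C^qM^{q-2}.
\]
In particular $\Cov(Y_a)\preceq CI$, and so $E\|G_a'-\nu_a\|_2\le C\sqrt{p/n_a}$. Also $\|Y_a\|_2\le CM\sqrt p$, and $n_a\ge M^2\log^2p$ by \eqref{eq:n0}. Thus (I1) and (I2) give, for any one vector $v$ independent of the part being averaged,
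\[
|\ip v{G_a-\nu_a}|\le C\|v\|_2\sqrt{\frac{\log p}{n_a}},\qquad
|\ip v{G_a'-\nu_a}|\le C\|v\|_2\sqrt{\frac{\log p}{n_a}},\qquad
\|G_a'-\nu_a\|_2\le C\sqrt{\frac p{n_a}} .
\]
Write $G=G_1-G_2$ and $G'=G_1'-G_2'$. Then
\begin{align*}
\big|U_j-\|\nu\|_2^2\big|&\le|\ip{G-\nu}{G'}|+|\ip\nu{G'-\nu}|\le C\sqrt{\frac{\log p}n}\Big(\|\nu\|_2+\sqrt{\frac pn}\Big),\\
\big|U_j^{\ko}-\ip\nu{\nu_1}\big|&\le|\ip{G-\nu}{G_1'}|+|\ip\nu{G_1'-\nu_1}|\le C\sqrt{\frac{\log p}n}\Big(1+\sqrt{\frac p{n_1}}\Big).
\end{align*}
Use $ab\le(a^2+b^2)/2$ in the first line and \eqref{eq:n0} in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Choose $c_0$ small, and then the constant of the theorem large, so that the term $C\sqrt{p\log p}/n$ in Lemma~\ref{lem:step3} is at most $\kappa^2\epsilon^2/10$. If $j\notin S$, then Lemma~\ref{lem:step2} gives $U_j\le C\iota^2+\kappa^2\epsilon^2/10<\kappa^2\epsilon^2/4$. If $s_j\ge\epsilon$, then $\|\nu\|_2\ge0.9\kappa\epsilon$ by \eqref{eq:signal}, and so $U_j\ge0.3\kappa^2\epsilon^2$. This proves both inclusions.

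Now let $i,j\notin\hat S$ be distinct. From $U_j\le\kappa^2\epsilon^2/4$ we get $\|\nu\|_2\le\kappa\epsilon$, and then $\|\hat d-d^*\|_2\le C\epsilon$ by \eqref{eq:signal}. From $i\notin\hat S$ we get $s_i<\epsilon$. Splitting $\Delta_i$ into its $2k$ largest entries and the rest,
\[
|d_i^*-\Delta_{ji}|\le|(\Delta^{-j}m)_i|\le2\sqrt{2k}\,\|m\|_\infty+\epsilon\|m\|_2\le C\epsilon .
\]
Hence $|\hat\Delta_{ji}-\Delta_{ji}|\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ko}]
Choose the constants so that the bound for $U_j^{\ko}$ in Lemma~\ref{lem:step3} is at most $\kappa^2\epsilon^2/10$. If $j\notin S$, then $|\ip\nu{\nu_1}|\le C\iota$, which is at most $\kappa^2\epsilon^2/10$ for small $c_0$. So $j\notin\hat S$. If $s_j\ge\epsilon$, then $j\in S$ and $\theta_2=0$. Lemmas~\ref{lem:step1} and~\ref{lem:step2} give $\|\nu_2\|_2\le C\eta$. Therefore
\[
\ip\nu{\nu_1}=\|\nu\|_2^2+\ip\nu{\nu_2}\ge0.81\kappa^2\epsilon^2-C\iota\ge0.7\kappa^2\epsilon^2,
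\]
and $j\in\hat S$.
\end{proof}

\section{Lower Bounds}
Let $N=\lfloor p/3\rfloor$, $\vartheta=2\epsilon/\sqrt N$ and $t=\tanh\vartheta$. A {\em star} with center $j$ and signs $\sigma\in\{-1,1\}^N$ joins $j$ to each of $N$ leaves $l$ with weight $\vartheta\sigma_l$. Its spectral diameter is $4\epsilon$. If $\Delta$ is a star, $k\le p/10$ and $p$ is large, then $s_j=\vartheta\sqrt{N-2k}\ge\epsilon$. The Ising model of a star has density $\prod_l(1+t\sigma_lx_jx_l)$ with respect to the uniform distribution. Unless stated otherwise, the signs are drawn uniformly at random, once for the whole experiment.

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
(a) Let $\Theta_2=0$. Let $\Theta_1$ be a star on a fixed set of leaves, with its center chosen uniformly among $N$ other nodes. For a given center, compare the law of the first sample with the uniform law. With $\sigma'$ an independent copy of $\sigma$,
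\[
1+\chi^2=E\prod_l(1+t^2\sigma_l\sigma_l')^{n_1}\le\cosh(n_1t^2)^N\le\exp(8n_1^2\epsilon^4/N).
\]
So the mutual information between the center and the data is at most $8n_1^2\epsilon^4/N$. By Fano's inequality, success requires $8n_1^2\epsilon^4/N+\log2\ge\frac23\log N$. Exchanging the two models gives the same bound for $n_2$.

(b) The pairs with $\Theta_2=0$ used in (a) are knockouts, which settles the case $n_1\le n_2$. Suppose $n_2\le n_1$. Let $\Theta_1$ consist of two disjoint stars with centers $1$ and $2$, and knock out one of the centers. We compare each of the two experiments with a reference experiment, in which the first sample is unchanged and the second is uniform.

Given the first sample, the signs of the surviving star are independent, with means $b_l$ say. The information that the first sample carries about $\sigma_l$ is at most $n_1t^2$, so $Eb_l^2\le2n_1t^2$ by Pinsker's inequality. Let $\sigma,\sigma'$ be two conditionally independent draws from the posterior. The products $\sigma_l\sigma_l'$ are independent over $l$, with mean $Eb_l^2$. Hence
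\[
1+\chi^2=E\prod_l(1+t^2\sigma_l\sigma_l')^{n_2}\le\big(\cosh(n_2t^2)+2n_1t^2\sinh(n_2t^2)\big)^N\le\exp\big\{Nt^4(n_2^2/2+2n_1n_2)\big\}.
\]
The exponent is at most $40n_1n_2\epsilon^4/N$. If $n_1n_2\le cp/\epsilon^4$ with $c$ small, both experiments are within total variation distance $1/10$ of the reference, and no procedure succeeds.

(c) Let $J$ be a set of $N$ nodes, disjoint from the leaves and from $\{1,2\}$. In $\Theta_2$, join each pair of nodes of $J$ with weight $(1+\gamma)/(2N)$. Join nodes $1$ and $2$ to each node of $J$ with weight $\lambda/\sqrt N$, where $\lambda=(\gamma-1)/16$. Obtain $\Theta_1$ by adding a star with all signs positive, centered at either $1$ or $2$. All these matrices have spectral diameter at most $(1+\gamma)/2+2\sqrt2\lambda+4\epsilon\le\gamma$.

Adding the star does not change the law of the nodes other than the leaves. So the two candidates for the first model agree on the event $x_1=x_2$. Summing over $x_1$ and $x_2$ gives
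\[
P(x_1\ne x_2)\le\Big(E\cosh\big(2\lambda N^{-1/2}\textstyle\sum_{i\in J}x_i\big)\Big)^{-1},
\]
where the expectation is under the Curie--Weiss model on $J$ at inverse temperature $(1+\gamma)/2>1$. In that model $|\sum_{i\in J}x_i|/N$ converges in probability to a positive constant~\cite{ell85}. Hence $P(x_1\ne x_2)\le e^{-c'\sqrt p}$ for large $p$. The two experiments are within total variation distance $n_1e^{-c'\sqrt p}$, while success requires distance at least $1/3$. Exchanging the models gives the bound for $n_2$.
\end{proof}

For Theorem~\ref{theo:barrier} we need a mixing distribution whose low order moments are symmetric in two coordinates, both before and after a perturbation of the first coordinate. Call $f$ antisymmetric if $f(z_2,z_1)=-f(z_1,z_2)$.

\begin{lemm}
\label{lem:moments}
For every $\omega>0$ and $K\ge1$ there is a finitely supported probability measure $\pi$ on $\R^2$ such that
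\[
\int f(z)\,d\pi(z)=\int e^{\omega z_1}f(z_1+1,z_2)\,d\pi(z)=0
\]
for every antisymmetric polynomial $f$ of degree at most $K$.
\end{lemm}

\begin{proof}
Consider the finite dimensional space of functions $f(z)+e^{\omega z_1}g(z_1+1,z_2)$, where $f$ and $g$ are antisymmetric polynomials of degree at most $K$. We must show that the zero functional is a convex combination of point evaluations. If it is not, separation gives a nonzero element of the space that is nonnegative everywhere.

Fix $s$, and evaluate this element at $(y,y+s)$ and at $(y+s,y)$. The polynomial $f$ takes opposite values at the two points, and the exponential term tends to zero at both as $y\to-\infty$. Nonnegativity forces $f(y,y+s)\to0$, so this polynomial in $y$ vanishes identically. Since $s$ was arbitrary, $f=0$. Then $g$ is nonnegative and antisymmetric, so $g=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:barrier}]
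Constants in this proof depend on $\delta$ and $\epsilon$. Let $r=\lceil1/\delta\rceil$ and $K=2r-1$. Let $\pi_1$ be given by Lemma~\ref{lem:moments} with $\omega=4\epsilon^2$, and let $\pi_2$ be its image under exchange of the coordinates.

{\bf i. The family.} Take two disjoint stars $\Gamma_1,\Gamma_2$ with centers $1,2$. Write $c(l)$ for the center of leaf $l$, and $\sigma\in\{-1,1\}^{2N}$ for the signs. For $z\in\R^2$ let $\mu_z$ be the zero field Ising model with interaction $z_1\Gamma_1+z_2\Gamma_2$. For $j=1,2$ put
\[
Q_j=\int\mu_z\,d\pi_j(z),\qquad P_j(x)\propto Q_j(x)\exp\{\tfrac12x^T\Gamma_jx\}.
\]
The family consists of these pairs, over all $j$ and $\sigma$. Properties (i) and (ii) are clear. Under $\mu_z$ the products $\xi_l=x_{c(l)}x_l$ are independent with means $\sigma_l\tanh(\vartheta z_{c(l)})$. The nodes other than the leaves are uniform and independent of $\xi$, so we may discard them. Moreover,
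\begin{equation}
E_{\mu_z}\exp\{\tfrac q2x^T\Gamma_jx\}=\Big(\frac{\cosh(\vartheta(z_j+q))}{\cosh(\vartheta z_j)}\Big)^N .
\label{eq:tilt}
\end{equation}
On the support of $\pi_j$ this lies between $e^{-C}$ and $e^{C(1+q^2)}$, which gives (iii).

Tilting $\mu_z$ by $\Gamma_j$ produces $\mu_{z+e_j}$. Hence $P_j=\int\mu_z\,d\tilde\pi_j(z)$, where $\tilde\pi_j$ is obtained by reweighting $\pi_j$ by \eqref{eq:tilt} with $q=1$ and then shifting by $e_j$. The weights equal $e^{\omega(z_j+1/2)}(1+O(1/N))$ and do not depend on $\sigma$. Also $\tilde\pi_2$ is the image of $\tilde\pi_1$ under exchange of the coordinates.

Put $T_i(z)=\sqrt N\tanh(\vartheta z_i)=2\epsilon z_i+O(1/N)$. Let $D_{i_1,i_2}$ be the difference between the means of $T_1^{i_1}T_2^{i_2}$ under $\pi_1$ and $\pi_2$, or under $\tilde\pi_1$ and $\tilde\pi_2$. In either case, Lemma~\ref{lem:moments} and boundedness of the supports give
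\begin{equation}
|D_{i_1,i_2}|\le C/N\quad\text{if }i_1+i_2\le K,\qquad|D_{i_1,i_2}|\le2C^{i_1+i_2}\quad\text{always}.
\label{eq:D}
\end{equation}

{\bf ii. Indistinguishability.} Draw $\sigma$ uniformly and let $n=n_1+n_2$. Each observation comes from $\mu_z$, with its own independent latent $z$. We pass from the experiment with $j=1$ to the one with $j=2$ by changing the law of one latent variable at a time.

Consider one such step, and reveal all the other observations together with their latent variables. The revealed information has the same law before and after the step. Given it, the signs $\sigma_l$ are independent with means
\[
b_l=\tanh\Big(\vartheta\sum_sz^s_{c(l)}\xi_l^s\Big),
\]
where $s$ runs over the other observations. Given the signs and the latent variables, the argument of $\tanh$ is a sum of at most $n$ independent terms of size $O(N^{-1/2})$ and mean $O(1/N)$. Since $n\le N$ for large $p$, Hoeffding's inequality gives $Eb_l^{2r}\le C(n/N)^r$. Therefore $\Lambda=N^{-1}\sum_lb_l^2$ satisfies $\Lambda\le2$ and, by Jensen's inequality, $E\Lambda^r\le C(n/N)^r$.

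Given the revealed information and its own latent $z$, the remaining observation has density
\[
\prod_l\big(1+N^{-1/2}b_l\,T_{c(l)}(z)\,\xi_l\big)
\]
with respect to the uniform distribution. Expand the product and average over $z$. By Parseval's identity and \eqref{eq:D}, the squared $L^2$ distance between its densities before and after the step is at most
\[
\sum_{i\ge1}\frac{\Lambda^i}{i!}\max_{i_1+i_2=i}D_{i_1,i_2}^2\le C\big(N^{-2}+\Lambda^{2r}\big).
\]
So one step changes the law of the data by at most $C(1/N+E\Lambda^r)$ in total variation. Summing over the $n\le p^{1-\delta}$ steps, the two experiments are within distance
\[
Cn\big(1/N+(n/N)^r\big)\le C\big(p^{-\delta}+p^{1-\delta-r\delta}\big)\le Cp^{-\delta}.
\]
This proves (iv).
\end{proof}

\end{document}
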